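# Choosing a Reliable Hypothesis with Logarithmically Many Changes of Mind

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown member $M^*$ of a countable class of stochastic sources emits a string of bits, and after each bit we must name a member of the class as our model. Let $L=\ln(1/\pi(M^*))$, where $\pi$ is any prior. For every fixed $\eta>0$ we give a randomized algorithm that, in expectation, changes its model at most $(1+\eta)L$ times and makes $O(\sqrt{n(1+L)})$ more mispredictions than $M^*$ on the first $n$ bits. The leading constant in the first bound and the order of the second are optimal. There is also a deterministic rule with the same prediction bound and $(e+\eta)L+O(1)$ changes. This settles both open questions of Evans, Rajagopalan and Vazirani, whose bounds were exponential in $L$ and grew as $n^{2/3}$.

## 1 Introduction

Suppose that we watch a single run of a random process and want a model of it, taken from a given class $\mathcal M$. The model should predict well, and it should seldom need replacing. Evans, Rajagopalan and Vazirani [3] called these properties *reliability* and *resoluteness*, and showed that their Stubborn algorithm has both on every countable class. If the true source is the $i$th in the class, that algorithm makes $O(i^c)$ changes of mind and $O(n^{2/3}i^{c/3})$ excess mispredictions in expectation, for a constant $c>3$. They asked whether polylogarithmically many changes suffice, and whether $n^{2/3}$ can be lowered to $\sqrt n$.

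Prediction by itself is well understood. The Bayes mixture has total squared error at most $L$ [14] and makes $O(\sqrt{nL})$ excess mispredictions [7], but it need not belong to $\mathcal M$. Poland and Hutter [13] proved that the most probable member of $\mathcal M$ (static MDL) has total squared error at most $21e^L$, and that the exponential dependence is unavoidable for that rule. This gives $O(\sqrt{ne^L})$ excess mispredictions. However, the most probable member may change forever, as Leike and Hutter [10] showed. One can instead sample a model from the posterior [12] or from a tempered posterior [15], but these analyses do not bound the number of changes.

Changes have been counted in two neighbouring settings. For prediction with $N$ experts, the algorithms of [9] and [6] attain regret $O(\sqrt{n\log N})$ with $O(\sqrt{n\log N})$ switches. There, sublinear regret requires the number of switches to grow with $n$; see [1]. For classes of *deterministic* sequences, the work surveyed by Freivalds, Bārzdiņš and Podnieks [5] gives logarithmically many changes with randomization. It also shows that a deterministic computable learner that must name an index of the class can need linearly many. A deterministic hypothesis is refuted once and for all by a single bit. For stochastic sources, the true one can look wrong many times and a false one can recover, and this is the difficulty we address.

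## 2 The Problem and Results

An *identification algorithm* names a hypothesis $G_t\in\mathcal M$ after seeing $t$ bits of the output of $M^*\in\mathcal M$, and $G_t$ is used to predict bit $t+1$. We count its changes of hypothesis over the whole infinite run. We also count its mispredictions on the first $n$ bits in excess of those of $M^*$.

The table gives the expected costs when $M^*=M_i$ with $i\ge2$. All rows but the first use the prior $\pi(M_i)\propto 1/(i\ln^2(i+1))$. The constants may depend on the fixed number $\eta>0$.

| Algorithm | Changes | Excess mispredictions |
|---|---|---|
| Stubborn [3], $c>3$ | $O(i^c)$ | $O(n^{2/3}i^{c/3})$ |
| Static MDL [13] | no bound | $O(\sqrt{ni}\,\log i)$ |
| Theorem 1: randomized, computable | $(1+\eta)\ln i+O(1)$ | $O(\sqrt{n\log i})$ |
| Theorem 7A: deterministic | $(e+\eta)\ln i+O(1)$ | $O(\sqrt{n\log i})$ |
| Theorem 7B: deterministic, computable | $O(i^{1+\eta})$ | $O(\sqrt{n\,i^{1+\eta}})$ |

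Theorem 8 gives lower bounds for classes of $N$ sources. Any prescribed sublinear bound on excess mispredictions forces $\ln N-O(1)$ changes. No algorithm beats order $\sqrt{n\log N}$ excess mispredictions. A deterministic algorithm that inspects only a finite part of the class before each guess needs $N-1$ changes, which explains the last row.

We also determine the price of approaching the optimal number of changes. For small $\eta$ and large $N$, the least total squared Hellinger error attainable with $(1+\eta)\ln N$ changes is $\Theta(\ln N\cdot\ln(1/\eta))$.

Our algorithm uses the posterior only to test machines. A machine receives a *strike* whenever its posterior probability falls far below its recent peak. This is Page's CUSUM test [11], run against the Bayes mixture. Each strike halves the machine's weight, and the hypothesis is chosen according to these weights. The weights never increase, so we can follow them by the Shrinking Dartboard coupling of Geulen, Vöcking and Winkler [6]. The general pattern of holding a model until a test rejects it and then drawing another also appears in [4].

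The analysis rests on two facts. The true machine receives few strikes (Lemma 2), and any machine predicts well between its strikes (Lemma 4).

## 3 Model

As in [3], a *source*, or machine, $M$ assigns probabilities $M[0|x]$ and $M[1|x]$, summing to one, to the two edges below each $x\in\{0,1\}^*$. Their product along the path to $x$ is $M[x]$. After $x$, the source predicts $0$ if $M[0|x]>1/2$ and predicts $1$ otherwise.

The class $\mathcal M$ is countable and carries a prior $\pi$ with positive values summing to one. We write $\mathbf x=x_1x_2\cdots$ for the output of $M^*$ and $x^t$ for its first $t$ bits. Define
$$L=\ln\frac1{\pi(M^*)},\qquad B[x]=\sum_M\pi(M)M[x],\qquad p_t(M)=\frac{\pi(M)M[x^t]}{B[x^t]} .$$

For distributions $g,\mu$ on $\{0,1\}$, the Hellinger distance $h$ is given by $h^2(g,\mu)=\sum_a(\sqrt{g(a)}-\sqrt{\mu(a)})^2$. It is a metric, and $h^2(g,\mu)\le \mathrm{KL}(\mu\|g)$.

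The coins of a randomized algorithm are independent of $\mathbf x$. Expectations are over both unless we say otherwise. We measure an algorithm by three quantities:

- $S=|\{t\ge1:G_t\ne G_{t-1}\}|$, the number of changes;
- $R_n$, its expected number of mispredictions on the first $n$ bits minus the corresponding expectation $\alpha_n$ for $M^*$;
- $\Delta=E\sum_{t\ge0}h^2\big(G_t[\cdot|x^t],M^*[\cdot|x^t]\big)$, the total Hellinger error.

## 4 The Strikes algorithm

Fix $\eta\in(0,1]$ and put $\Lambda=64/\eta$. Strikes are defined by induction on $t\ge1$. Let $r$ be the time of the last strike of $M$ before $t$, or $0$ if there is none. The *fall* of $M$ at time $t$ is
$$\max_{r\le s<t}\ \frac{p_s(M)}{p_t(M)},$$
taken to be infinite when $p_t(M)=0$.

Machine $M$ is struck at time $t$ if its fall is at least $2\Lambda$, and is not struck if its fall is below $\Lambda$. In between, any fixed function of $M$ and $x^t$ may decide.

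Let $s_t(M)$ count the strikes of $M$ up to time $t$. The *weight* of $M$ is
$$w_t(M)=\begin{cases}\pi(M)\,2^{-s_t(M)}&\text{if }M[x^t]>0,\\ 0&\text{otherwise,}\end{cases}\qquad\text{and}\qquad W_t=\sum_Mw_t(M).$$
Strikes and weights depend on the data alone. The algorithm is as follows.

- Draw $G_0$ from $\pi$.
- At time $t\ge1$, set $G_t=G_{t-1}$ with probability $w_t(G_{t-1})/w_{t-1}(G_{t-1})$.
- Otherwise *redraw*: choose $G_t$ from the distribution $w_t/W_t$.

On strings with $B[x]=0$, which no source emits, the hypothesis stays unchanged.

**Theorem 1** *For every countable class, every prior and every $M^*\in\mathcal M$, the Strikes algorithm has the following properties, with absolute implied constants.*

*A. $E\,S\le(1+\eta)L$, and $\Pr(S\ge k)\le2^{-k}e^{(1+\eta)L}$ for every $k$.*

*B. Put $K=(1+L)\ln(2/\eta)$. Then $\Delta=O(K)$, and for all $n$,*
$$R_n=O\big(\sqrt{nK}\big)\qquad\text{and}\qquad R_n=O\big(K+\sqrt{\alpha_nK}\big).$$

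*C. Almost surely there is a final hypothesis $\hat M$, and the total variation distance between the laws that $\hat M$ and $M^*$ give to the entire future, conditional on $x^t$, tends to $0$. If every other source is singular to $M^*$, then $\hat M=M^*$ almost surely.*

When $\pi(M)$ and $M[x]$ are rationals that can be computed exactly, each step is almost surely a finite computation. Partial sums approximate $B[x]$ to any accuracy, and the gap between $\Lambda$ and $2\Lambda$ lets us decide a strike from an approximation. To redraw, sample $M$ from $\pi$, accept it with probability $w_t(M)/\pi(M)$, and repeat until one is accepted.

## 5 Resoluteness

We derive Theorem 1A from two lemmas. The first concerns only the data, and the second only the coins. Let $F$ be the total number of strikes that $M^*$ receives.

**Lemma 2** $E\,4^F\le e^{\eta L/2}$.

**Proof:** Put $\kappa=\eta/2$ and $\varphi(y)=1-\kappa+\kappa y$. We have
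$$y^\kappa\le\varphi(y)\quad(y>0),\qquad\qquad 4y^\kappa\le\varphi(y)\quad(y\ge\Lambda).\tag{1}$$
The first inequality is concavity. For the second, $\eta\ln(64/\eta)$ increases on $(0,1]$, so $\Lambda^\kappa\le8$. Hence for $y\ge\Lambda$,
$$\varphi(y)/y^\kappa\ge\kappa\Lambda^{1-\kappa}=32/\Lambda^\kappa\ge4 .$$

Let $Y_t=1/p_t(M^*)$. Then $Y_t\ge1$ and $Y_0=e^L$. Also $Y_t$ is a supermartingale, because for $x=x^{t-1}$,
$$E[Y_t\mid x]=\sum_{a:\,M^*[xa]>0}\frac{B[xa]}{\pi(M^*)M^*[x]}\le Y_{t-1}.$$

Write $F_t=s_t(M^*)$. Let $m_t=\min_{r\le s\le t}Y_s$, where $r$ is the time of the last strike of $M^*$ at or before $t$, or $0$ if there is none. The fall of $M^*$ at time $t$ is then $y=Y_t/m_{t-1}$. Define
$$\Psi_t=4^{F_t}\,m_t^\kappa\,\varphi(Y_t/m_t).$$
We claim that
$$\Psi_t\le4^{F_{t-1}}\,m_{t-1}^\kappa\,\varphi(y).\tag{2}$$
There are three cases.

1. There is no strike and $y\ge1$. Then $m_t=m_{t-1}$, and (2) is an equality.
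2. There is no strike and $y<1$. Then $m_t=Y_t$, so $\Psi_t=4^{F_{t-1}}m_{t-1}^\kappa y^\kappa$. Apply the first part of (1).
3. There is a strike. Then $y\ge\Lambda$ and $m_t=Y_t$, so $\Psi_t=4^{F_{t-1}}m_{t-1}^\kappa\cdot4y^\kappa$. Apply the second part of (1).

Since $\varphi$ is affine and increasing, (2) gives $E[\Psi_t\mid x^{t-1}]\le\Psi_{t-1}$. Since $Y_t\ge m_t\ge1$, we have $\Psi_t\ge4^{F_t}$. Thus $E\,4^{F_t}\le\Psi_0=e^{\kappa L}$, and monotone convergence finishes the proof. ■

The total weight $W_t$ starts at $1$ and never increases. Put $Z=\lim_t\ln(1/W_t)$. As $W_t\ge w_t(M^*)$, almost surely $Z\le L+F\ln2$. Lemma 2 and Jensen's inequality give
$$E\,2^F\le e^{\eta L/4},\qquad E\,e^Z\le e^{(1+\eta/4)L},\qquad E\,Z\le(1+\eta/4)L.\tag{3}$$

Call time $t$ a *hit* if $G_{t-1}$ is struck at time $t$. Let $H$ be the number of hits and $T$ the number of redraws. A weight changes only at a strike, so $S\le T\le H$. The next lemma is the Shrinking Dartboard calculation of [6], together with two exponential moments.

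**Lemma 3** *Fix $\mathbf x$ with $Z<\infty$, and take expectations over the coins. For every $z\ge1$,*
$$E\,T\le Z,\qquad E\,z^T\le e^{(z-1)Z},\qquad E\,H\le2Z,\qquad E\big[(4/3)^H2^{-T}\big]\le1 .$$

**Proof:** We show by induction that $G_t$ has law $w_t/W_t$, even conditional on which of the times $1,\dots,t$ were redraws. This holds for $t=0$. Suppose it holds for $t-1$, and condition on the pattern of earlier redraws. The probability that $G_{t-1}=M$ and that there is no redraw at time $t$ is $w_t(M)/W_{t-1}$. So a redraw has probability $r_t=1-W_t/W_{t-1}$, whatever the pattern. With or without a redraw, $G_t$ has conditional law $w_t/W_t$.

The redraws are therefore independent events, and
$$\sum_tr_t\le\sum_t\ln(W_{t-1}/W_t)=Z.$$
This proves the first bound. The second follows from $E\,z^T=\prod_t(1+(z-1)r_t)$.

Given the past, a hit causes a redraw with some probability $r\ge1/2$. Hence $E\,H\le2E\,T$. At a hit, the running value of $(4/3)^H2^{-T}$ is multiplied by a factor of mean $\frac43(1-\frac r2)\le1$. At other times it does not change. Fatou's lemma gives the last bound. ■

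Averaging over $\mathbf x$ gives $E\,S\le E\,Z$ and $E\,2^S\le E\,e^Z$. Theorem 1A now follows from (3) and Markov's inequality. We also obtain $E\,H\le\frac52L$.

## 6 Reliability

Call an algorithm *loyal* if, almost surely, $G_t[x^t]>0$ for every $t$ and the hypothesis changes only at hits. The Strikes algorithm is loyal. The arguments of this section use nothing else about it, which lets us apply them again in Section 7.

### 6.1 Error between strikes

**Lemma 4** *Every loyal algorithm satisfies $\Delta\le82L+21(1+E\,H)\ln(8\Lambda)$.*

**Proof:** Let $g_t,\beta_t,\mu_t$ be the distributions of bit $t$ given $x^{t-1}$ under $G_{t-1}$, $B$ and $M^*$ respectively. At a hit, $g_t(x_t)$ may be zero, so we first study $q_t=(g_t+\beta_t)/2$.

Fix $n$. The times in $\{1,\dots,n\}$ that are not hits form at most $H+1$ maximal intervals. On such an interval $\{s+1,\dots,t\}$, a single machine $M$ makes all the predictions and is never struck. Its fall at time $t$ is thus at least $p_s(M)/p_t(M)$ and below $2\Lambda$. Therefore
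$$\prod_{u=s+1}^t\frac{g_u(x_u)}{\beta_u(x_u)}=\frac{p_t(M)}{p_s(M)}>\frac1{2\Lambda}.\tag{4}$$

Use $q_u\ge\sqrt{g_u\beta_u}$ on these intervals and $q_u\ge\beta_u/2$ at hits. This gives
$$\prod_{u\le n}q_u(x_u)\ \ge\ B[x^n]\,2^{-H}(2\Lambda)^{-(H+1)/2}\ \ge\ B[x^n]\,(8\Lambda)^{-(H+1)/2}.$$
Since $B[x^n]\ge e^{-L}M^*[x^n]$, the chain rule for relative entropy yields
$$\sum_{t\le n}E\,\mathrm{KL}(\mu_t\|\beta_t)\le L,\qquad \sum_{t\le n}E\,\mathrm{KL}(\mu_t\|q_t)\le L+\tfrac12(1+E\,H)\ln(8\Lambda).\tag{5}$$

It remains to pass from $q_t$ to $g_t$. We drop the subscripts. For each bit value, $|g-\beta|=2|q-\beta|$ and $\sqrt q+\sqrt\beta\le2(\sqrt g+\sqrt\beta)$. It follows that $|\sqrt g-\sqrt\beta|\le4|\sqrt q-\sqrt\beta|$. By the triangle inequality,
$$h(g,\mu)\le4h(q,\beta)+h(\beta,\mu)\le4h(q,\mu)+5h(\beta,\mu).$$
Cauchy–Schwarz now gives $h^2(g,\mu)\le41\big(\mathrm{KL}(\mu\|q)+\mathrm{KL}(\mu\|\beta)\big)$. Sum over $t\le n$, apply (5), and let $n\to\infty$. ■

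### 6.2 Mispredictions

The conversion to mispredictions is of a standard kind; compare [7, 13].

**Lemma 5** *Every identification algorithm satisfies $R_n\le3\sqrt{n\Delta}$ and $R_n\le2\Delta+4\sqrt{\alpha_n\Delta}$ whenever $\Delta<\infty$.*

**Proof:** Condition on the coins and on $x^{t-1}$. Let $v_t\le1/2$ be the probability that $M^*$ mispredicts bit $t$, and let $h_t=h(g_t,\mu_t)$. If $G_{t-1}$ and $M^*$ predict the same bit, the excess is $0$.

Otherwise $g_t$ gives probability at least $1/2$ to a bit of true probability $v_t$. Then $d=\sqrt{1/2}-\sqrt{v_t}$ lies in $[0,h_t]$, and the expected excess is
$$1-2v_t=2d\big(\sqrt{1/2}+\sqrt{v_t}\big)=2d^2+4d\sqrt{v_t}.$$
This is at most $3h_t$, and also at most $2h_t^2+4h_t\sqrt{v_t}$. Sum over $t\le n$, take expectations, and apply Cauchy–Schwarz, using $E\sum_{t\le n}v_t=\alpha_n$. ■

Since $E\,H\le\frac52L$ and $8\Lambda=512/\eta$, Lemmas 4 and 5 prove Theorem 1B.

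### 6.3 The final hypothesis

The next lemma proves Theorem 1C by the merging argument of Blackwell and Dubins [2]. Hutter [8] proved convergence in total variation for the possibly ever-changing MDL hypothesis.

**Lemma 6** *The conclusions of Theorem 1C hold for every loyal algorithm with $H<\infty$ almost surely.*

**Proof:** After the last hit the hypothesis is a fixed machine $\hat M$. By (4), $p_t(\hat M)$ stays bounded away from zero.

For each $M$, put $p_\infty(M)=\pi(M)\,dM/dB\in[0,1]$. Then $p_t(M)=E_B[p_\infty(M)\mid x^t]$. Conditional on $x^t$, the law of $M$ has density $p_\infty(M)/p_t(M)$ with respect to that of $B$. The total variation distance between these two conditional laws is therefore at most
$$\frac{\big(E_B[p_\infty(M)^2\mid x^t]-p_t(M)^2\big)^{1/2}}{2p_t(M)} .$$
By martingale convergence, this tends to zero $B$-almost surely on the event $p_\infty(M)>0$.

The class is countable and $M^*\le e^LB$, so this statement holds $M^*$-almost surely for all $M$ at once. Both $p_\infty(\hat M)$ and $p_\infty(M^*)$ are positive $M^*$-almost surely, and the triangle inequality gives the convergence.

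Finally, if $M$ is singular to $M^*$, then $p_\infty(M)p_\infty(M^*)=0$ almost surely. So almost surely $\hat M\ne M$. ■

## 7 Deterministic algorithms

In [3] an algorithm is a function $G:\{0,1\}^*\to\mathcal M$. We obtain such a function in two ways. The first is to fix the whole sequence of coins of the Strikes algorithm in advance. The second is the *Greedy* algorithm, which takes $G_t$ to be the machine of largest weight $w_t$, preferring the least index in a tie. Greedy is computable under the assumptions of Section 4, since $w_t\le\pi$ reduces the maximization to a finite one.

**Theorem 7**

*A. Let $0<\delta<1$. With probability at least $1-\delta$, fixing the coins produces one function $G$ such that, for every $M^*\in\mathcal M$ simultaneously,*
$$E_{\mathbf x\sim M^*}\,S\le(e+\eta)L+\ln(2/\delta).$$
*This function also satisfies Theorem 1B with $K=(L+\ln(2/\delta))\ln(2/\eta)$, and Theorem 1C.*

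*B. Greedy satisfies $E\,S\le e^{(1+\eta/4)L}$. It also satisfies Theorem 1B with $K=e^{(1+\eta/4)L}\ln(2/\eta)$, and Theorem 1C.*

**Proof:** In each part it suffices to bound $E\,S$ and $E\,H$, because Lemmas 4–6 give the rest.

*Part A.* Put
$$X_1=e^{T-(e-1)Z},\qquad X_2=(4/3)^H2^{-T}.$$
These depend on $\mathbf x$ and the coins, but not on the identity of $M^*$. By (3), applied to each source, $Z$ is finite $B$-almost surely. By Lemma 3 and Fubini's theorem, almost every coin sequence gives a loyal algorithm with $H$ finite $B$-almost surely. Moreover, $E_{\mathbf x\sim B}(X_1+X_2)$ has mean at most $2$ over the coins.

So with probability at least $1-\delta$, the coins satisfy $E_{\mathbf x\sim B}(X_1+X_2)\le2/\delta$. Fix such coins, take any $M^*$, and put $L'=L+\ln(2/\delta)$. From now on expectations are over $\mathbf x\sim M^*$.

Since $M^*\le e^LB$, we have $E\,X_j\le e^{L'}$, and so $E\ln X_j\le L'$ for $j=1,2$. For $j=1$, together with (3), this gives
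$$E\,S\le E\,T\le L'+(e-1)(1+\eta/4)L\le(e+\eta)L+\ln(2/\delta).$$
For $j=2$ it gives $\ln(4/3)\,E\,H\le L'+(\ln2)\,E\,T=O(L')$.

*Part B.* Weights never increase, so the machine that Greedy holds remains its choice until it is struck. Thus Greedy is loyal.

Suppose that time $t$ is a hit, that $G_{t-1}=M$, and that $M$ had $s$ earlier strikes. Then
$$\pi(M)2^{-s}=w_{t-1}(M)\ge w_{t-1}(M^*)\ge e^{-L}2^{-F}.$$
Different hits give different pairs $(M,s)$. For any $y\ge0$, at most $y$ integers $s\ge0$ satisfy $2^s\le y$. Hence
$$S\le H\le\sum_M\pi(M)e^L2^F=e^L2^F,$$
and (3) completes the proof. ■

## 8 Lower bounds

We now consider classes of $N\ge2$ sources with the uniform prior, so that $L=\ln N$. Put $\lambda=\frac12+\frac13+\dots+\frac1N$, and recall that $\lambda>\ln N-\frac12$. In parts A–C, the algorithm may be randomized and may have complete knowledge of the class.

**Theorem 8**

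*A. Let $\rho(n)=o(n)$ and $\epsilon>0$. There is a class of $N$ sources on which any algorithm with $R_n\le\rho(n)$ for all $n$ and all $M^*$ has $E\,S\ge\lambda-\epsilon$ for some $M^*$.*

*B. Let $0<\eta\le1/16$ and $\lambda\ge1/\eta$. There is a class of $N$ sources on which any algorithm with $E\,S\le(1+\eta)\ln N$ for all $M^*$ has, for some $M^*$,*
$$\Delta\ge\frac\lambda{18}\Big\lfloor\log_4\frac1{4\eta}\Big\rfloor .$$

*C. Let $N=2^d$ and $n\ge d$. There is a class of $N$ sources on which any algorithm has $R_n\ge\sqrt{nd}/23$ for some $M^*$.*

*D. Suppose that a deterministic algorithm accesses the class only by querying edge probabilities, and makes finitely many queries before each guess. If it has $R_n=o(n)$ for every list of $N$ sources and every $M^*$ in the list, then it has $S\ge N-1$ for some list and some $M^*$.*

Parts A and B come from a single construction. Part C is the usual hypercube argument, and Part D is a query version of the diagonalization for deterministic sequences in [5]. We include the last two for completeness.

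### 8.1 Sources on trial

Fix $\rho$, $\epsilon$ and an integer $b\ge1$, and put $\theta=2^{-b}$. Let $P$ and $Q$ be the laws of $b$ independent bits that equal $0$ with probability $2/3$ and $1/3$ respectively. Then $\theta\le Q(y)/P(y)\le1/\theta$ for all $y\in\{0,1\}^b$.

The source $M_i$ maintains a set $U$ of *live* indices, initially $\{1,\dots,N\}$. While $m=|U|\ge2$, it emits rounds. Round $k$ has four parts.

1. A *name* $J\in U$, written in $\lceil\log_2N\rceil$ bits. Each live $j\ne i$ is named with probability $1/(m-1+\theta)$, and $i$ with probability $\theta/(m-1+\theta)$.
2. A *trial* $y\in\{0,1\}^b$, drawn from $Q$ if $J=i$ and from $P$ otherwise.
3. A *verdict* bit. If $J=i$, it is an acquittal. Otherwise it is an acquittal with probability $\theta Q(y)/P(y)$ and a conviction with the remaining probability. A conviction removes $J$ from $U$.
4. A *pause* of $\ell_k$ zeros.

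Once $|U|=1$, the source emits zeros forever. At strings with $M_i[x]=0$ we set $M_i[1|x]=1$. In particular, a convicted machine mispredicts every bit of a pause.

If round $k$ takes place, it ends at a time $n_k$ that does not depend on the data. Since $\rho(n)=o(n)$, we can choose $\ell_1,\ell_2,\dots$ in turn so that $\rho(n_k)\le\epsilon2^{-k-1}\ell_k$.

**Lemma 9** *Suppose that an algorithm has $R_n\le\rho(n)$ for all $n$ and all sources in this class. Let $\bar S$ and $\bar\Delta$ be the averages of $E\,S$ and $\Delta$ over the $N$ sources. Then*
$$\bar S\ \ge\ \lambda+4^{-b}\max\{0,\ \lambda-9\bar\Delta/b\}-\epsilon .$$

**Proof:** Let the true index $i$ be uniform. In a round, the outcome $(j,y,\text{acquittal})$ has probability $\theta Q(y)/(m-1+\theta)$ under every live source, including $M_j$. The outcome $(j,y,\text{conviction})$ has probability $(P(y)-\theta Q(y))/(m-1+\theta)$ under every live source except $M_j$, which gives it probability zero.

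It follows by induction that $i$ is uniform on $U$ at the start of each round, given the past and the coins. Consequently all live indices are equally likely to be convicted in that round.

Put $\sigma_0=0$. If round $k$ takes place, let $\sigma_k$ be the first $t\in[n_k-\ell_k,\,n_k)$ at which $G_t$ is live. Call the round *bad* if there is no such $t$. The conditional expected excess is nonnegative at every step, and it equals $1$ throughout the pause of a bad round. So $\ell_k\Pr(\text{round }k\text{ is bad})\le\rho(n_k)$, and the expected number of bad rounds is at most $\epsilon/2$.

Let $I_k$ be the index of $G_{\sigma_{k-1}}$, or the least live index if round $k-1$ was bad. It is determined before round $k$ begins. Let $J_k$ be the name in round $k$, and define two events:

- $\mathcal E_k$: round $k$ takes place and $J_k=I_k$;
- $\mathcal V_k$: some bit of trial $k$ is predicted by a machine other than $M_{J_k}$.

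Suppose that $\mathcal E_k$ holds and that neither round $k-1$ nor round $k$ is bad. If round $k$ convicts, or if $\mathcal V_k$ holds, the hypothesis changes at some time in $(\sigma_{k-1},\sigma_k]$. These intervals are disjoint, and each bad round affects at most two values of $k$. Therefore
$$\bar S\ge\sum_k\Pr(\mathcal E_k,\text{conviction})+\sum_k\Pr(\mathcal E_k,\mathcal V_k,\text{acquittal})-\epsilon.\tag{6}$$

Each round convicts with conditional probability $(m-1)(1-\theta)/(m-1+\theta)\ge1/3$. So almost surely there is exactly one conviction at each size $m=N,\dots,2$. Given the past and that round $k$ convicts, the convicted index equals $I_k$ with probability $1/m$. The first sum in (6) therefore equals $\lambda$.

A conviction implies $J_k\ne i$, so $\sum_k\Pr(\mathcal E_k,J_k\ne i)\ge\lambda$. If $J_k\ne i$ and $\mathcal V_k$ fails, each of the $b$ trial bits contributes $2-\frac43\sqrt2>\frac19$ to the Hellinger error. Hence
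$$\sum_k\Pr(\mathcal E_k,\mathcal V_k,J_k\ne i)\ge\lambda-9\bar\Delta/b .$$
The events in this sum are determined by $i$, the coins and the bits before the verdict. On each of them, an acquittal has conditional probability $\theta Q(y)/P(y)\ge\theta^2=4^{-b}$. This bounds the second sum in (6), which is also nonnegative. ■

### 8.2 Proof of Theorem 8

*Part A.* Apply Lemma 9 with $b=1$.

*Part B.* Take $b=\lfloor\log_4(1/(4\eta))\rfloor\ge1$, so that $4^{-b}\ge4\eta$. Take $\epsilon=1/4$ and $\rho(n)=3\sqrt{nb\lambda/18}$. Suppose that $\Delta<b\lambda/18$ for every source. Then $R_n\le\rho(n)$ by Lemma 5, and Lemma 9 gives
$$\bar S\ge(1+2\eta)\lambda-\tfrac14\ge(1+\eta)\lambda+\tfrac34>(1+\eta)\big(\lambda+\tfrac12\big)>(1+\eta)\ln N .$$
This contradicts the assumed bound on $E\,S$.

*Part C.* Put $m=\lfloor n/d\rfloor\ge n/(2d)$ and $\gamma=1/(8\sqrt m)$. For $u\in\{\pm1\}^d$, the source $M_u$ emits $d$ blocks of $m$ independent bits and then zeros. A bit of block $j$ equals $0$ with probability $\frac12+u_j\gamma$.

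Two sources that differ in one sign have relative entropy at most $16m\gamma^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So for uniform $u$, each prediction within the blocks picks the less likely bit with probability at least $1/4$. Such a prediction costs $2\gamma$ in expected excess. The average of $R_n$ is therefore at least $dm\gamma/2\ge\sqrt{nd}/23$.

*Part D.* Start with $N$ sources that always emit $0$, and feed zeros to the algorithm. Whenever it names a source that we have not yet altered, and that is not the last such source, we alter it. The altered source emits only ones beyond a depth that exceeds the current time and the depth of every query made so far. This leaves the run up to that point unchanged.

At every stage some source is unaltered, so the all-zero string is the output of a member of the list. The altered sources eventually mispredict every bit of this string. Since $R_n=o(n)$, the algorithm must later name an unaltered source. After $N-1$ alterations we have a list on which it names all $N$ sources. ■

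## 9 Open questions

Theorems 1A and 8A show that the best leading constant for the number of changes is $1$ when coins are allowed. For deterministic functions $G$ we know only that it lies between $1$ and $e$. Theorem 8B shows that the factor $\ln(2/\eta)$ is needed in the Hellinger error, but we have not shown that its square root is needed in $R_n$. Finally, we have made no claim about running time. It would be useful to know for which natural classes, such as finite-state Markov sources, a redraw can be carried out efficiently.
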